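# Termination of the Transfer Algorithm for k-Spatial Medians

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Jhun (1986) computed k-spatial medians by a modification of Hartigan's transfer algorithm. It is asked whether this algorithm stops. The data are assumed to have an exponentially decaying density, continuous on the cluster boundaries, and the algorithm is started near a nondegenerate optimum. A necessary and sufficient condition is found for it to stop with probability tending to one. The condition fails whenever the density is everywhere positive. The algorithm then cycles from every such start, with positive limiting probability and on a positive limiting fraction of bootstrap samples. Whether or not it stops, $O(\log n)$ sweeps bring the centers within $O_p(1/n)$ of the sample optimum.

## 1. Introduction

A random sample $X_1,\dots,X_n$ from a distribution $F$ on $R^d$ $(d\ge2)$ is to be divided into $k\ge2$ clusters. The error of a partition is the sum of the distances from the cases to the spatial medians $b_1,\dots,b_k$ of their clusters. Jhun (1986) studied the bootstrap for the centers of the best partition, and searched for that partition as follows.

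(i) Visit the cases in the order $1,\dots,n$, and repeat. One pass is a *sweep*. If the visited case $x$ is in cluster $i$ and the cluster sizes are $n_1,\dots,n_k$, compute for each $l\ne i$, with $\lambda=1$,

$$\Big(\frac{n_l}{n_l+1}\Big)^{\lambda}\|x-b_l\|-\Big(\frac{n_i}{n_i-1}\Big)^{\lambda}\|x-b_i\|.\tag{1}$$

(ii) If the least of these numbers is negative, transfer $x$ accordingly and recompute the two medians.

(iii) Stop after a sweep without transfers.

With means and squared distances, (1) is the exact change in error, so the original algorithm of Hartigan (1975) must stop. With spatial medians it is not. Does the algorithm stop nevertheless? We allow any $\lambda>0$. The choice $\lambda=1/2$ amounts to squaring the distances again.

Earlier analyses concern rules that lower the error at every transfer. Telgarsky and Vattani (2010) showed that Hartigan's final partitions leave an empty region around the cluster boundaries, and Slonim, Aharoni and Crammer (2013) extended the exact rule to Bregman divergences. Manthey and van Rhijn (2024) bounded its running time, and Lederman et al. (2026) studied its fixed points in high dimensions. Loops have been observed when many transfers are made simultaneously (*Hogwild Hartigan*, 2026). Termination of the sequential rule (1) appears not to have been examined.

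In this paper the question is answered for large samples and starts near a nondegenerate optimum, under the conditions on the density in Section 2. There is an explicit critical exponent $\lambda_c$. For $\lambda\le\lambda_c$ the algorithm stops with probability tending to one. For $\lambda>\lambda_c$ it has a positive limiting probability of running forever, even when started at the optimal partition. The same holds for bootstrap samples, and $\lambda_c=0$ if the density is everywhere positive. A remedy and two examples are given in Section 3.

## 2. Theory

For $a=(a_1,\dots,a_k)\in R^{kd}$ put $\phi(x,a)=\min_j\|x-a_j\|$ and $W(a)=\int\phi(\cdot,a)\,dF$. Let $W_n$ be the empirical version of $W$, and let $\eta(x,b)=(x-b)/\|x-b\|$. Suppose throughout that

(i) $F$ has a density with $f(x)\le Ce^{-c\|x\|}$ for some $C,c>0$;

(ii) $m_0=(m_{01},\dots,m_{0k})$ is a local minimum of $W$ with distinct centers, its nearest-center cells $A_j$ have probabilities $p_j>0$, and $f$ is continuous at almost every point of their boundaries, with respect to surface measure $\sigma$;

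(iii) the second derivative $\Gamma$ of $W$ at $m_0$, which exists by Lemma 1, is positive definite.

Let $m_n$ minimize $W_n$ over a small fixed closed neighborhood $U$ of $m_0$, and call its nearest-center partition *optimal*. If $m_0$ is the unique global minimum up to relabeling, then $m_n$ is eventually a global minimum of $W_n$ (Pollard, 1981).

Fix a sufficiently small $\varepsilon>0$. A *good start* is any partition that differs from the partition by $A_1,\dots,A_k$ in at most $\varepsilon n$ cases. With probability tending to one, the optimal partition is a good start. Nothing is claimed about other starts. A run that has stopped is regarded as remaining at its last partition.

**Theorem 1 :** There is a constant $C$ with the following property. For each $\alpha>0$ there is $K$ such that, for large $n$ and with probability at least $1-\alpha$, every run from a good start satisfies $\|b-m_n\|\le K/n$, and differs from the optimal partition in at most $K$ cases, at all times after $C\log n$ sweeps.

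Proof : See Appendix. ▨

Stopping is therefore decided by a few boundary cases. Let $H$ be the positive definite block diagonal matrix with blocks

$$H_j=\int_{A_j}\frac{I-\eta(x,m_{0j})\eta(x,m_{0j})'}{\|x-m_{0j}\|}\,dF(x).$$

Consider triples $\xi=(i,l,x)$, where $(i,l)$ is an ordered pair of distinct labels and $x$ lies on the common face of $A_i$ and $A_l$. Write $D=\|x-m_{0i}\|=\|x-m_{0l}\|$. Let $v(\xi)\in R^{kd}$ have $l$th block $\eta(x,m_{0l})$, $i$th block $-\eta(x,m_{0i})$, and zeros elsewhere. Define

$$\mu(d\xi)=\frac{Df(x)\,\sigma(dx)}{\|m_{0i}-m_{0l}\|},\qquad q=v'H^{-1}v,\qquad \tau=D\Big(\frac1{p_i}+\frac1{p_l}\Big),$$

and

$$\lambda_c=\mu\text{-ess inf}\ \frac{q}{2\tau}\qquad(\lambda_c=\infty\text{ if }\mu=0).$$

Each face is counted twice by $\mu$. Exchanging $i$ and $l$ reverses $v$ and preserves $\mu$, $q$ and $\tau$.

**Theorem 2 :** (a) If $\lambda\le\lambda_c$, then with probability tending to one the algorithm stops from every good start within $O(\log n)$ sweeps.

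(b) If $\lambda>\lambda_c$, the probability that it stops from no good start converges to a limit $\pi>0$, and

$$1-\pi\le\frac{\det H}{\det\Gamma}\exp\Big(-\lambda\int\tau\,d\mu\Big).\tag{2}$$

Proof : See Appendix. ▨

Informally, suppose that a boundary case is farther from the neighboring center than from its own by $\Delta/n$. Rule (1) transfers it when $\Delta<\lambda\tau$. The error then changes by about $(\Delta-q/2)/n$, and $\Delta$ becomes $q-\Delta$. An isolated case with $q/2<\Delta<\lambda\tau$ is thus passed back and forth.

Now run the algorithm on a bootstrap sample $X_1^*,\dots,X_n^*$, treating repeated observations as separate cases. Let $P^*$ be probability given the data, and let $m_n^*$ be the corresponding optimum.

**Theorem 3 :** Theorem 1 holds for the bootstrap sample and $m_n^*$, under the joint law of data and resample. Theorem 2 holds for $P^*$, with convergence in probability. The limit in (b) is a nonrandom $\pi^*>0$, which satisfies (2) with $\lambda$ replaced by $(1-e^{-1})\lambda$.

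Proof : See Appendix. ▨

**Corollary :** If also $f>0$ everywhere, then $\lambda_c=0$. Hence $\pi>0$ and $\pi^*>0$ for every $\lambda>0$.

Proof : The exterior of any ball is connected and meets the interiors of at least two cells. The faces therefore have positive $\mu$-measure there. But $q$ is bounded, while $\tau\to\infty$ as $\|x\|\to\infty$. ▨

## 3. Applications and Examples

Suppose that $\lambda>\lambda_c$ and that $B$ bootstrap samples are drawn, each being started from its partition by the centers $m_n$. These are good starts with probability tending to one. By Theorem 3, the conditional probability that the computation ever finishes is at most $(1-\pi^*)^B+o_p(1)$. Jhun (1986) postponed his bootstrap computation because it took too long. Whether cycling was the cause cannot be told from his paper.

Theorem 1 supplies a remedy. End every run after at most $T_n$ sweeps, where $T_n/\log n\to\infty$. From good starts, the outputs $b$ and $b^*$ for the sample and the resample satisfy

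$$n^{1/2}(b^*-b)=n^{1/2}(m_n^*-m_n)+O_p(n^{-1/2}).$$

The truncated algorithm thus gives the same limiting bootstrap distribution as exact minimization. For smooth criteria, truncated bootstrap iterations were studied by Andrews (2002).

The two examples below, with $k=2$ and $\lambda=1$, fall on opposite sides of Theorem 2.

**Example 1 :** Let $F$ be uniform on $[-1,1]\times[-\frac12,\frac12]^{d-1}$, and let $m_0$ consist of the centers of the two unit cubes. It is stationary by symmetry. Let $y$ be uniform on $[-\frac12,\frac12]^{d-1}$ and $D=(\frac14+\|y\|^2)^{1/2}$. Symmetry and the divergence theorem give $H=hI$ with $h=\frac12E(1/D)$.

By Lemma 1, the nonzero eigenvalues of $H-\Gamma$ are $\frac14E(1/D)=h/2$ and, with multiplicity $d-1$,

$$E(y_1^2/D)\le E(y_1^2)E(1/D)=h/6.$$

So (iii) holds and $\det H/\det\Gamma\le2(6/5)^{d-1}$. Also $q=2/h$ and $\tau=4D$. Hence $\lambda_c=1/(\sqrt d\,E(1/D))<1/2$ and $\int\tau\,d\mu=4ED^2=(d+2)/3$. Therefore

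$$1-\pi\le2(6/5)^{d-1}e^{-(d+2)/3}.$$

This tends to zero exponentially in $d$, and so does the bound for $1-\pi^*$.

**Table 1. Lower bounds for the limiting probability of stopping from no good start**

| $d$ | 2 | 4 | 8 | 20 | 50 |
|---|---|---|---|---|---|
| Sample | 0.36 | 0.53 | 0.74 | 0.95 | 0.999 |
| Bootstrap sample | $>0$ | 0.02 | 0.12 | 0.38 | 0.73 |

**Example 2 :** Give weight $\beta$ to the distribution of Example 1. Spread the remaining mass uniformly over four balls of radius $\beta$, centered at $\pm\frac14$ and $\pm\frac34$ on the first axis. For small $\beta$ the same $m_0$ is stationary, and $\Gamma$ is at least $\beta$ times its former value. The matrices $H_j$ are diagonal with first entry $O(\beta)$, so $q\ge c/\beta$, while $\tau\le2\sqrt d$. Hence $\lambda_c>1$ for small $\beta$. Theorem 2(a) applies although the density is positive on the boundary between the clusters.

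## Appendix

### Notation

Let $Y_1,\dots,Y_n$ be either the sample or the bootstrap sample, and let $P_n$ be $P$ or $P^*$ accordingly. The $Y$'s are i.i.d. under $P_n$. Under $P$ each has law $F$, and a sum of $n'\le n$ terms $\Psi(Y)$ has variance at most $2n'E\Psi(X)^2$. Limits of random quantities are in probability. The constants $C,c,C_0,\dots$ depend only on $F$, $m_0$ and $\lambda$.

On $R^{kd}$ put $|h|=(h'Hh)^{1/2}$, and take $U=\{a:|a-m_0|\le r\}$. Let $\psi_j(x,a)$ have $j$th block $\eta(x,a_j)$ and zeros elsewhere. If $x=a_j$, that block may be any vector of norm at most one. For a reference point $a$, let $i(x)$ label the center nearest to $x$, and set

$$\psi(x,a)=\psi_{i(x)}(x,a),\qquad G_n(a)=\sum_Y\psi(Y,a),\qquad g(a)=E\psi(X,a)=-\nabla W(a).$$

Put $\gamma_{il}(x,a)=\|x-a_l\|-\|x-a_i\|$. The *marks* of $x$ are the pairs $(\gamma,\xi)=(\gamma_{il}(x,a),(i,l,x))$ with $i=i(x)$ and $l\ne i$. Extend $v$ to all $x$ by $v_{il}(x)=\psi_l(x,m_0)-\psi_i(x,m_0)$.

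If $x$ is bounded away from $m_{0i}$ and $m_{0l}$, as it is when $\gamma/(1+\|x\|)$ is small, then for $a\in U$ and $|h|\le2r$,

$$\gamma_{il}(x,a+h)=\gamma-v'h+O\big((|a-m_0|+|h|)|h|\big),\qquad(\psi_l-\psi_i)(x,a+h)=v+O(r).\tag{3}$$

**Lemma 1 :** For $a\in U$, the probability that $X$ has a mark with $\gamma\le\rho(1+\|X\|)$ is at most $C\rho$. As $a\to m_0$ and $\rho\to0$, the probability of two such marks is $o(\rho)$, and

$$\rho^{-1}E\sum_{\text{marks}}\Psi(\gamma/\rho,\xi)\to\int\!\!\int_0^\infty\Psi(s,\xi)\,ds\,d\mu$$

for every bounded $\Psi$ that is continuous $ds\,d\mu$-a.e. and vanishes outside some *window* $\{s\le J(1+\|x\|)\}$. Moreover $g(m_0+h)=-\Gamma h+o(|h|)$, where

$$\Gamma=H-M,\qquad M=\tfrac12\int vv'\,d\mu.$$

Proof : Let $w\ge0$ be the distance of $x$ from the bisector of $a_i$ and $a_l$, and let $x^\perp$ be its projection there. Then

$$\gamma=2w\|a_i-a_l\|/(\|x-a_i\|+\|x-a_l\|).$$

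Substitute $w=\rho w_1$. In the window, $w_1\le CJ(1+\|x\|)^2$, so $f$ is dominated by the integrable function $C\exp(-c\|x^\perp\|-c\sqrt{w_1/J})$. Almost every point of a face is a continuity point of $f$ and is strictly farther from all other centers. The first three assertions follow from this bound and dominated convergence.

When $m_0$ moves by $h$ with labels held fixed, $g$ changes by $-Hh+o(|h|)$. This follows by dominated convergence from $d\ge2$ and

$$\|\eta(x,b+u)-\eta(x,b)\|\le2\min\{1,\|u\|/\|x-b\|\}.\tag{4}$$

By (3), the changes of label add $\int v(v'h)_+\,d\mu+o(|h|)=Mh+o(|h|)$. ▨

The term $M$ is the analogue of the boundary term of Pollard (1982) for k-means. By (iii) there is $\theta\in[0,1)$ with $h'Mh_1\le\theta|h||h_1|$. Put $\theta_1=(1+\theta)/2$ and $\theta_2=(3+\theta)/4$.

### Confinement of the runs

Let $c_0=\min p_j/2$. While all clusters have at least $c_0n$ cases, the weights in (1) are $1+O(1/n)$. Define

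$$\Lambda(x;h,\beta)=\{l:\|x-a_l-h_l\|\le\phi(x,a+h)+C_0\beta+C_0(1+\|x\|)/n\}.$$

For large $C_0$, a case $x$ visited when the centers $b\in U$ satisfy $|b-a-h|\le\beta$ is then left with a label in $\Lambda(x;h,\beta)$. This is also true for $\lambda=0$. In addition,

$$\Lambda(x;h,\beta)\subset\Lambda(x;h_1,\beta+|h-h_1|).\tag{5}$$

Call $x$ *$\rho$-loose* if $\Lambda(x;0,\rho)\ne\{i(x)\}$.

Choose, in this order, a small $\delta$, a large even $N$, a small $r$ and a small $\varepsilon$. Cut the cases into $N$ consecutive blocks of size $n/N$, up to rounding. The pair consisting of $a$ and the sample is *$K$-regular* if $|a-m_0|\le n^{-1/4}$ and the following hold.

(R1) Each $A_j$ contains at least $3c_0n/2$ cases, $\|G_n(m_0)\|\le\varepsilon n$, and $|m_n-m_0|\le\varepsilon^2$. For every set of at least $c_0n$ cases, the sum of the distances to them is $cn$-strongly convex on the ball of radius $1+\|m_0\|$ about the origin of $R^d$.

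(R2) For all $b\in U$,
$$(b-a)'\sum_Y\{\psi_{i(Y)}(Y,b)-\psi(Y,a)\}\le-(1-\delta)n|b-a|^2.$$

(R3) For $K/n\le\rho\le r$, each block has at most $C_1\rho n/N$ cases that are $\rho$-loose. Also, for all $|h|\le\rho$ and $|e|=1$, with $i=i(Y)$,
$$\sum_{Y\text{ in the block}}\ \max_{l\in\Lambda(Y;h,\delta\rho)}\big(e'v_{il}(Y)+\delta I\{l\ne i\}\big)\le\theta_1\rho n/N.$$

**Lemma 2 :** Let $|a-m_0|\le n^{-1/4}$ and $K\ge1/\delta$. Failure of $K$-regularity implies one of two events, each determined by one half of the sample. Each has $P$-probability at most $C'/K+o(1)$, uniformly in $a$, where $C'$ does not depend on $K$.

Proof : We first show that (R1) and (R2) hold when the empirical laws of both halves are close enough to $F$ over a fixed Glivenko–Cantelli class. This is clear for the first three parts of (R1), using the functions $\phi(\cdot,b)$, $b\in U$, for the third. Cylinders form a Vapnik–Chervonenkis class, so we may assume that, for every line, all but $c_0n/2$ cases lie in a fixed ball and at least a fixed distance from the line. This gives strong convexity along each line.

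In (R2) every term is nonpositive by convexity. Keep only the cases in a large compact subset of the interior of each $A_j\setminus\{m_{0j}\}$. Taylor expansion there, with $r$ small, and the law of large numbers give (R2).

For (R3), by (5) it suffices to treat $\rho=(1+\delta)^jK/n$, with $w=h/\rho$ and $e$ in finite nets, and with $2\delta$ in place of $\delta$. Each summand is bounded and vanishes outside an event of probability $O(\rho)$. Cases with two marks satisfying $\gamma\le C\rho(1+\|x\|)$ contribute $o(\rho)$ to its mean. For a case with just one, put $s=\gamma/\rho$. By (3) the summand is at most

$$(e'v+2\delta)I\{s<v'w\}+C\,I\{|s-v'w|\le C\delta(1+\|x\|)\}.$$

By Lemma 1, for small $r$ the mean is at most $(e'Mw+C\delta)\rho\le(\theta+C\delta)\rho$. The probability of being $\rho$-loose is at most $C\rho$. Chebyshev's inequality bounds the probability of failure at scale $\rho$ by a constant times $1/(n\rho)$. Now sum over $j$. ▨

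**Lemma 3 :** Given $R$, let $K$ and then $n$ be large. Suppose that the pair is $K$-regular and $\|G_n(a)\|\le R$. Then in every run from a good start, at all times after $C\log n$ sweeps, $|b-a|\le K/n$ and each case has its label in $\Lambda(Y;0,K/n)$. The same holds for $m_n$ and the optimal partition.

Proof : By (R1), a good start has centers within $C\varepsilon$ of $a$. By (R3), at most $2\varepsilon n$ of its labels differ from $i(Y)$. Call these cases exceptional. As long as the centers have stayed within $\rho_0=r/2$ of $a$, only exceptional or $\rho_0$-loose cases can have a label other than $i(Y)$. The clusters then keep at least $c_0n$ cases, and by strong convexity one transfer moves $b$ by at most $C_2/n$. We take $N\ge2C_1(1+C_2)/\delta$.

Consider the first sweep. Suppose that a block begins with $|b-a|\le\rho$, where $4C_2\varepsilon\le\rho\le\rho_0/2$. While $|b-a|\le2\rho$, the transfers in this block move $b$ by at most $2C_2\varepsilon+2C_1C_2\rho/N\le\rho$. So the radius at most doubles in each block. For small $\varepsilon$ the whole first sweep stays within $2^NC\varepsilon\le\rho_0$.

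Let $b^{(u)}$ be the centers after $u\ge n$ visits, and let $K/n\le\rho\le\rho_0$, with $\rho=\rho_0$ if $u<2n$. Suppose that all earlier centers were within $\rho_0$ of $a$, and the last $2n$ of them within $\rho$. We claim that

$$|b^{(u)}-a|\le\theta_2\rho.\tag{6}$$

A case transferred during the last $n$ visits is $\rho$-loose or, if $u<2n$, possibly exceptional. Every block but at most one was traversed without interruption during those visits. During such a traversal the centers moved by at most $\delta\rho$, provided $4C_2\varepsilon\le\delta\rho_0$. The present labels $l(Y)$ in that block therefore lie in $\Lambda(Y;h,\delta\rho)$ for a single $h$ with $|h|\le\rho$.

Write $b=b^{(u)}$ and $b-a=|b-a|e$. Since $b$ consists of spatial medians, $\sum\psi_{l(Y)}(Y,b)=0$ for a suitable choice of the blocks at $Y=b_j$. Thus

$$0=e'G_n(a)+\sum e'\{\psi_{i(Y)}(Y,b)-\psi(Y,a)\}+\sum e'(\psi_{l(Y)}-\psi_{i(Y)})(Y,b).$$

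Apply (R2) to the first sum, and (3) and (R3) to the second. The one remaining block contributes at most $CC_1\rho n/N$. We obtain

$$(1-\delta)n|b-a|\le CR+(\theta_1+C\delta)n\rho.$$

Since $n\rho\ge K$, this gives (6) for small $\delta$ and large $K$.

By induction the centers stay within $\rho_0$ forever. By (6) again, the radius shrinks by the factor $\theta_2$ every two sweeps until it reaches $K/n$. One more sweep gives the assertion about labels. Finally, the optimal partition is a good start by (R1) and (R3), its centers are $m_n$, and the rule with $\lambda=0$ leaves it fixed. The same argument applies to it. ▨

### The sample near its optimum

Lemma 3 needs a reference point at which $G_n$ is bounded. We obtain one by integrating over $a$, a device of Kac–Rice type (cf. Skovgaard, 1990). On pairs consisting of $a\in U$ and a sample, define the measure

$$\nu_n=n^{kd}\,da\times P_n=n^{kd/2}\,dy\times P_n,\qquad a=m_0+n^{-1/2}y.$$

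Let $\mathcal V$ be the event that some partition has centers $b$ with $|b-a|\le1/n$ and assigns every case to a nearest $b_j$. In the bootstrap case, bounds on $\nu_n$ refer to its expectation over an event of the data whose probability tends to one.

**Lemma 4 :** If $R\ge1$ and the event $E_a$ is determined by one half of the sample, then

$$\nu_n(\|G_n\|\le R,\ E_a)\le CR^{kd}\int\min\{P(E_a),\,e^{-c(\|y\|-CR)_+^2}\}\,dy.\tag{7}$$

Consequently

$$\lim_{K\to\infty}\limsup_n\nu_n(\|G_n\|\le R,\text{ not $K$-regular})=0,\qquad\lim_{R\to\infty}\limsup_n\nu_n(\|G_n\|>R,\ \mathcal V)=0.\tag{8}$$

Proof : The covariance matrix $V$ of $\psi(X,m_0)$ is positive definite. For small $r$, the covariance of $\psi(Y,a)$ under $P_n$ is at least $cI$ for all $a\in U$. In the bootstrap case this holds with probability tending to one.

Esseen's (1968) inequality bounds the probability of any unit ball by a constant times the integral of the modulus of the characteristic function over a fixed ball about zero. Since $\psi$ is bounded, the sum over either half falls in any given ball of radius $R$ with $P_n$-probability at most $CR^{kd}n^{-kd/2}$. Conditioning on the other half gives the first term of the minimum.

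By Lemma 1, $n\|g(a)\|\ge c\sqrt n\|y\|$. If $\|G_n\|\le R$, one half-sum must therefore deviate from its $P$-mean by at least $(c\sqrt n\|y\|-R)/2$. The same conditioning and Hoeffding's inequality, used twice for the bootstrap, give the second term.

The first limit in (8) follows from (7) and Lemma 2. On $\mathcal V$, the median equations and (4) give $\|G_n(a)\|\le CZ$, where

$$Z=\sum_Y\Big[I\{Y\text{ has a mark with }\gamma\le C/n\}+\sum_j\min\{1,(n\|Y-a_j\|)^{-1}\}\Big].$$

The summands are bounded with mean $O(1/n)$, so every exponential moment of $Z$ is bounded uniformly in $n$ and $a$. The same follows for the bootstrap by first conditioning on the data. If $j-1<\|G_n\|\le j$, one half contributes at least $c(j-1)$ to $Z$. Apply (7) with radius $j$ and sum over integers $j>R$. ▨

Let $\Pi_n$ consist of the points $(n\gamma,\xi)$, taken over all marks of all cases. Let $\Pi$ be a Poisson process with intensity $ds\,d\mu$ on $s>0$. In the bootstrap case, replace each of its points by an independent Poisson(1) number of copies. With $i=i(Y)$, put

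$$Q_n(t)=n\sum_Y\{\|Y-a_i-t_i/n\|-\|Y-a_i\|+\eta(Y,a_i)'t_i/n\}.$$

**Lemma 5 :** Restrict $\nu_n$ to $\|G_n\|\le R$. Then the image measure of $(G_n,\Pi_n)$ converges weakly, with $\Pi_n$ restricted to any window, to

$$\nu=(\det\Gamma)^{-1}\,dz\times\mathrm{Law}(\Pi)$$

on $\|z\|\le R$. Also, in measure, the proportions of the labels $i(Y)$ tend to the $p_j$, and $Q_n(t)\to|t|^2/2$ locally uniformly.

Proof : Fix $y$ and $t$. After multiplication by $n^2$, the term in braces in $Q_n$ lies between $0$ and $\|t\|^2/(2\|Y-a_i\|)$. It is thus bounded in $L^{3/2}$, and converges in $L^1$ to the quadratic Taylor term at $m_0$. The law of large numbers for each half, (7) and convexity give the assertion about $Q_n$. The proportions are treated in the same way.

We use the following local limit theorem. Suppose that the vectors in row $n$ of an array are i.i.d. and uniformly bounded, that $\sqrt n$ times their mean tends to $w$, and that their laws converge to that of $\psi(X,m_0)$. Then $n^{kd/2}$ times the law of a sum of $n-O(1)$ of them converges vaguely to $\varphi_V(w)\,dz$, where $\varphi_V$ is the $N(0,V)$ density.

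This is the theorem of Stone (1965) for arrays. To check it, note that every nonzero linear function of $\psi(X,m_0)$ has a nonatomic component, since $d\ge2$. The characteristic functions converge locally uniformly, so on any compact set they are eventually bounded in modulus by $\exp(-c'\|\cdot\|^2)$ for some $c'>0$. Fourier inversion proves the assertion for test functions with compactly supported transform, and this implies vague convergence.

Let $\Psi(z,\Pi)$ be bounded and continuous, vanish for large $\|z\|$, and depend on one window. By (7) we may restrict $y$ to a bounded set and bound the number of points in the window.

For the original sample, $\Pi_n$ converges in law to $\Pi$ by Lemma 1. Given the cases in the window, the others are i.i.d., and their $\psi$ has mean $g(a)+O(1/n)$. Hence

$$n^{kd/2}E\Psi(G_n,\Pi_n)\to\varphi_V(\Gamma y)\,E\int\Psi(z,\Pi)\,dz.$$

The left side is bounded by Esseen's inequality. Integration over $y$ gives the factor $1/\det\Gamma$.

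For the bootstrap, a superscript $X$ refers to the data. Put $\zeta_n=n^{-1/2}G_n^X(m_0)$. Lemma 1 and a variance bound give $n^{-1/2}G_n^X(a)=\zeta_n-\Gamma y+o_p(1)$. The data in the window receive asymptotically independent Poisson(1) multiplicities. Conditioning as before,

$$n^{kd/2}E^*\Psi(G_n,\Pi_n)=\varphi_V(\zeta_n-\Gamma y)\,\bar\Psi(\Pi_n^X)+o_p(1),$$

where $\bar\Psi$ is $\int\Psi\,dz$ averaged over those multiplicities.

For almost every pair $y,y_1$, Fubini's theorem gives $v'(y-y_1)\ne0$ $\mu$-a.e. By (3) and Lemma 1, an observation then lies in the windows of both reference points with probability $o(1/n)$. The two processes $\Pi_n^X$ are therefore asymptotically independent.

It follows that the integral in $y$ of $\bar\Psi(\Pi_n^X)-E\int\Psi(z,\Pi)\,dz$ against any fixed bounded function tends to zero in $L^2$. Since $\zeta_n$ is tight and $\varphi_V$ is uniformly continuous, the integral against $\varphi_V(\zeta_n-\Gamma y)$ tends to zero in probability. Finally, $\int\varphi_V(\zeta_n-\Gamma y)\,dy=1/\det\Gamma$ whatever the value of $\zeta_n$. ▨

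### The limiting algorithm

For a finite set $S$ of points of $\Pi$, counting copies separately, define

$$\Phi_S(t)=\tfrac12|t|^2-z't+\sum_S(s-v't),\qquad t_S=H^{-1}\Big(z+\sum_Sv\Big),\qquad\mathcal E(S)=\Phi_S(t_S).$$

The *gap* of a point is $\Delta=s-v't_S$ if it is outside $S$, and $\Delta=v't_S-s$ if it is inside. Direct calculation shows that

$$\text{moving a point into or out of }S\text{ changes }\mathcal E\text{ by }\Delta-q/2.\tag{9}$$

Call $S$ *terminal* if every point has $\Delta\ge\lambda\tau$, and *consistent* if it consists of the points with $s<v't_S$. Terminal sets are consistent.

The strong law, applied to a finite net of directions, and the bound $\int(v't)_+^2\,d\mu=t'Mt\le\theta|t|^2$ show that almost surely

$$\sum_\Pi v't\,I\{s<v't\}\le\theta_1|t|^2\quad\text{for all large }|t|.\tag{10}$$

So $\Phi=\min_S\Phi_S$ increases along rays outside a ball, and attains its minimum. A minimizer $t$ also minimizes $\Phi_S$ for $S=\{s<v't\}$. It thus equals $t_S$ for a consistent $S$.

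For almost every $z$, no gap equals $\lambda\tau$, no $|t_S|$ equals one, and $\mathcal E(S)\ne\mathcal E(S_1)$ whenever $t_S\ne t_{S_1}$. In particular the minimizer $\hat t$ is unique. We discard the remaining $z$. We also discard the null set on which a point of $\Pi$ touches a third cell or has $\lambda_c\tau>q/2$.

**Lemma 6 :** Consider a sequence of pairs satisfying the hypotheses of Lemma 3, along which $(G_n,\Pi_n)\to(z,\Pi)$ and the other limits in Lemma 5 hold. Let $\mathcal C_S$ be the partition obtained from the labels $i(Y)$ by moving the cases of $S$ from $i$ to $l$. Its centers are $a+(t_S+o(1))/n$, and $n(m_n-a)\to\hat t$. For large $n$:

(a) the algorithm stops from some good start if and only if a terminal set exists, and every such run ends at $\mathcal C_S$ for a terminal $S$ in a fixed window;

(b) if $\lambda\le\lambda_c$, it stops from every good start within $C\log n+O(1)$ sweeps.

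Proof : Evaluate the sum of distances for $\mathcal C_S$ at the centers $a+t/n$, subtract $nW_n(a)$, and multiply by $n$. The result is the convex function

$$Q_n(t)-G_n't+\sum_Sn\gamma_{il}(Y,a+t/n).$$

By (3) it tends to $\Phi_S(t)$, which gives the centers. Likewise $n^2\{W_n(a+t/n)-W_n(a)\}\to\Phi(t)$ locally uniformly. Lemma 3 bounds $n(m_n-a)$, so this vector tends to $\hat t$.

At $\mathcal C_S$, the quantity (1) is negative exactly when

$$n(\|x-b_l\|-\|x-b_i\|)<\lambda\|x-b_i\|\,(p_i^{-1}+p_l^{-1}+o(1)).$$

This excludes all cases outside a sufficiently large window. For large $n$, a case inside that window has only one possible destination, and is transferred exactly when its gap is less than $\lambda\tau$.

A terminal $S$ therefore gives a partition at which the algorithm stops, and this is a good start by (R3). Conversely, by Lemma 3, after $C\log n$ sweeps every run moves among the finitely many $\mathcal C_S$ with $S$ in a fixed window. This proves (a). If $\lambda\le\lambda_c$, each further transfer has $\Delta<q/2$ and lowers $\mathcal E$ by (9). No partition can recur, which proves (b). ▨

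The last step is the energy argument for sequential threshold networks of Goles-Chacc, Fogelman-Soulié and Pellegrin (1985). The inequality $\lambda\tau\le q/2$ plays the role of their nonnegative diagonal.

### Proof of Theorems 1, 2 and 3

Let $\omega$ be the volume of $\{|t|\le1\}$. We may work on the event $|m_n-m_0|\le r/2$, whose probability tends to one. For any sample event $E$ contained in it, Fubini's theorem gives

$$P_n(E)=\omega^{-1}\nu_n(E,\ |m_n-a|\le1/n).\tag{11}$$

The event on the right is contained in $\mathcal V$. By (8), up to an arbitrarily small error we may restrict it to $K$-regular pairs with $\|G_n\|\le R$. Lemma 3 and (R3) now give Theorem 1 for both kinds of sample.

Apply Skorokhod's representation to Lemma 5. For the bootstrap, do so along subsequences on which its limits hold almost surely. Lemma 6(b) and (11) give part (a) of Theorem 2 and its bootstrap version. Lemma 6(a) shows that the $P_n$-probability of stopping from no good start converges to the constant

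$$\omega^{-1}\nu(|\hat t|\le1,\text{ no terminal set exists}).\tag{12}$$

We show that (12) is positive when $\lambda>\lambda_c$. Take $T$ large enough that, with probability at least $1/2$, (10) holds for all $|t|\ge T$. Take $s_0$ larger than $\sup q$ and than every $v't$ with $|t|\le T$. The terms of (10) are nonnegative, so the points with $s>s_0$ alone satisfy it for $|t|\ge T$ with probability at least $1/2$.

Independently, with positive probability, $\Pi$ has exactly one point with $s\le s_0$, this point has a single copy, and

$$q/2<s<\lambda\tau.$$

On both events, if $\|z\|\le1$, a consistent $S$ with $|t_S|\ge T$ would satisfy

$$|t_S|^2=z't_S+\sum_Sv't_S\le C|t_S|+\theta_1|t_S|^2.$$

This is impossible for large $T$. Hence a consistent set is either empty or consists of this one point. At $z=0$ the gap of the point is $s$ in the first case and $q-s$ in the second, and both are below $\lambda\tau$. By (9) the empty set has the smaller $\mathcal E$. For all $z$ near zero there is consequently no terminal set, and $\hat t=H^{-1}z$ lies in the unit ball. Thus (12) is positive.

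It remains to prove (2). A final partition assigns every case to a nearest center, since the two weights in (1) lie on opposite sides of one. If some run from a good start stops, integrate as in (11) over the $a$ within $1/n$ of its final centers. By Theorem 1, (8) and Lemma 6, the limiting probability of this event is at most

$$\omega^{-1}\nu(\text{some terminal }S\text{ has }|t_S|\le1).$$

Sum over $S$ and change variables from $z$ to $t=t_S$, with Jacobian $\det H$. For a given $t$ only $S=\{s<v't\}$ can be terminal. The bound is therefore at most

$$\frac{\det H}{\omega\det\Gamma}\int_{|t|\le1}P\big(\text{no point of }\Pi\text{ has }|s-v't|<\lambda\tau\big)\,dt.$$

For the two orientations of a face point, the excluded values of $s>0$ have total length $2\lambda\tau$. The excluded region thus has intensity $\lambda\int\tau\,d\mu$ for every $t$, which gives (2). In the bootstrap case a point has at least one copy with probability $1-e^{-1}$, and the intensity is multiplied by this factor. ▨
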